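# The Approximability of Regularized Neural Network Training Beyond Quadratic Activations, with Applications to System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the regularized training of a two-layer neural network of unlimited width can be approximated in polynomial time. For a quadratic activation the problem is known to be a semidefinite program. For the ReLU activation, approximation was known to be NP-hard only up to a factor of about 1.006. Three results are proved. (i) For every non-polynomial activation of polynomially bounded variation, approximating the optimal cost on $N$ samples within a factor $N^{1/2-\varepsilon}$ is NP-hard under randomized reductions, even for binary inputs and labels. (ii) The exponent $1/2$ is optimal for separated inputs: one regularized least squares solve with random hidden weights achieves the factor $\sqrt N$, up to a fixed polynomial in the input dimension. (iii) Unless NP = RP, a factor polynomial in the dimension alone is achievable only for polynomial activations, and exact training only up to degree two. The same limit is shown to hold for the identification of a Wiener system from a single noise-free record.

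## I. Introduction

When the width of a two-layer network is left free and its output weights are penalized in the 1-norm, training becomes a convex problem with infinitely many variables [2]. Its minimizers generalize well in high dimension [3], and considerable effort has gone into computing them. For the ReLU activation there is an exact finite convex program, but its size is exponential in the rank of the data [4]. Bartan and Pilanci [5] replaced the ReLU by a quadratic fit and obtained a semidefinite program of polynomial size. Rodrigues, Yetman Van Egmond and Amiri Fard [1] then bounded the value of this program in closed form by regularized least squares. They stress that their hidden weights remain decision variables, whereas older least squares methods draw these weights at random [6], [7].

Two questions underlie this line of work. Is the passage to a quadratic activation necessary for efficient, nearly optimal training? And for the activations used in practice, what guarantee can be gained by optimizing the hidden weights instead of drawing them at random?

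The closest earlier result is due to Wang and Pilanci [8]. They proved that ReLU training with weight decay is NP-hard to approximate within $\sqrt{84/83}\approx1.006$, and they gave algorithms whose approximation factors depend on the geometry of the data. For random data a factor $O(\sqrt{\log N})$ is available [9]. Other NP-hardness results restrict the number of neurons [10]–[12] or the way they are combined [13], and so do not apply to signed sums of unlimited width.

Under cryptographic or average-case assumptions, small networks cannot be learned at all [14]–[16]. Through the generalization bounds of [3], such assumptions also rule out good approximations of the training cost. They are not known to follow from the hardness of NP, and there are obstacles to deriving them from it [17].

The contributions of this paper are:

1. NP-hardness, under randomized reductions, of approximating the training cost within $N^{1/2-\varepsilon}$ for every non-polynomial activation in a class that contains the ReLU, sigmoid, tanh, GELU, sine and threshold functions,
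2. a matching guarantee for a closed-form least squares solution with random hidden weights, when the inputs are separated,
3. a classification of activations into quadratic, higher-degree polynomial and non-polynomial ones according to the approximability of training.

The first item is the main one, and its proof combines several known ideas. Label Cover is encoded by linear equations as in [18]. Noise is used to damp long characters as in [19], and a bias is reduced by multiplying independent copies as in [20]. A bit is recovered exactly from a noisy residue by rounding, as in Regev's cryptosystem [21]. Hardness of approximation was used to defeat linear tests in [22]. The passage between neurons and exponentials follows Barron [23] and ridgelet analysis [24]. The upper bounds adapt standard random feature arguments [7].

Section II formulates the problem. Section III proves the hardness results, and Section IV gives the least squares bounds and the classification. System identification is treated in Section V, followed by the conclusions.

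## II. Regularized Training of Two-Layer Networks

A two-layer network with activation $\sigma$ has the output

$$\hat y(x)=\sum_{j=1}^M\alpha_j\,\sigma(x^Tw^j+b_j). \tag{1}$$

Given inputs $x_1,\dots,x_N\in\mathbb R^n$, labels $y\in\mathbb R^N$ and $\beta>0$, write $\hat y=(\hat y(x_i))_{i\le N}$. The training problem is

$$p^*=\inf\left\{\|\hat y-y\|_2+\beta\|\alpha\|_1\ :\ M\ge1,\ \|(w^j,b_j)\|_2\le R\text{ for all }j\right\}. \tag{2}$$

This is the problem of [1], [5] with unlimited width, applied to the inputs $R\,(x_i,1,0)$. The zero coordinate turns their unit norm constraint into an inequality.

**Lemma II.1** [5]. *If $\sigma$ is a polynomial of degree two, then $p^*$ is the value of a semidefinite program of size polynomial in $n$ and $N$.* □

We call $\sigma$ *admissible* if it is right-continuous and, for some constant $\kappa\ge1$,

$$|\sigma(0)|+\operatorname{Var}_{[-t,t]}(\sigma)\le(2+t)^\kappa\qquad\text{for all }t\ge0,$$

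where Var is the total variation. Polynomials and all the activations named in Section I are admissible.

The inputs are *separated* if $\|x_i\|_1\le n$ for all $i$, and $\|x_i-x_j\|_\infty\ge1$ whenever $x_i\ne x_j$. Binary inputs are separated. So is any set with a polynomial ratio of largest norm to smallest gap, after rescaling and appending zero coordinates. We fix

$$R=n^3,\qquad A=(2+2n^4)^\kappa,\qquad C=4\kappa+6. \tag{3}$$

If $\|x\|_1\le n$, every argument of $\sigma$ in (1) lies in $[-2n^4,2n^4]$. On this interval $A$ bounds both $|\sigma|$ and its variation.

Except in Theorem IV.3, we assume that $N\le n^\ell$ for an arbitrary fixed integer $\ell$, and that $n$ is large enough in terms of $\sigma$ and $\ell$. Note that $C$ does not depend on $\ell$.

**Remark II.2.** The radius $R$ only sets the scale of the inputs. Any larger polynomial radius gives the same results with a different $C$. For the ReLU, homogeneity shows that (2) has the same value as training with the weight decay penalty $\frac{\beta}{2R}\sum_j(\|(w^j,b_j)\|_2^2+\alpha_j^2)$ and no constraint.

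An algorithm *approximates $p^*$ within $\rho$* if it returns a number in $[p^*,\rho p^*]$ with probability at least $2/3$. A task is called *hard* if it is NP-hard under randomized reductions. A randomized polynomial-time algorithm for a hard task would imply NP = RP.

The reduction starts from Label Cover. An instance consists of a bipartite graph on $U\cup V$, a distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $a:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. The *value* of the instance is the largest probability with which a labeling satisfies a random edge.

**Lemma II.3** [25, Corollary 1.4]. *For every constant $c>0$, it is NP-hard to decide whether a Label Cover instance of size $s$, with $|\Sigma|\le s$, has value $1$ or value at most $(\log s)^{-c}$.* □

## III. Hardness of Approximating the Optimal Value of the Training Cost

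We will construct labels that are a function of one linear form when a Label Cover instance is satisfiable, and that have almost no correlation with any exponential $e^{\mathrm i\xi^Tx}$ when its value is small. The first three lemmas show that these two cases have very different training costs. The fourth is needed to make the inputs binary.

**Lemma III.1.** *Let $\sigma$ be admissible and not a polynomial. There are constants $\omega_0>0$ and $C_0\ge1$ with the following property. Let $T=2n^2/\omega_0$, and let $(\omega,b)$ be uniform on $[\omega_0/2,2\omega_0]\times[-3T,3T]$. Then there is a complex function $g$ with $|g|\le C_0n^2$ such that*

$$\delta_n=\sup_{|t|\le n^2}\left|\mathbb E\big[g(\omega,b)\,\sigma(t/\omega+b)\big]-e^{\mathrm it}\right| \tag{4}$$

*tends to zero faster than every negative power of $n$.*

*Proof.* The function $\sigma$ is a tempered distribution. By right-continuity it is not almost everywhere equal to a polynomial, so its Fourier transform is not supported in $\{0\}$. Since $\sigma$ is real, the support contains a point $\omega_0>0$. Hence there is a smooth $\psi$ supported in $[\omega_0/2,2\omega_0]$ such that

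$$\int\sigma(z)\hat\psi(z)\,dz=1,\qquad\text{where }\hat\psi(z)=\int\psi(\omega)e^{-\mathrm i\omega z}\,d\omega.$$

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. The rectangle in the statement has area $18n^2$. Define

$$g(\omega,b)=18n^2\,\psi(\omega)\,\eta(b/T)\,e^{-\mathrm i\omega b}.$$

The substitution $z=t/\omega+b$ turns the expectation in (4) into

$$e^{\mathrm it}\int\sigma(z)J(z)\,dz,\qquad J(z)=\int\psi(\omega)\,\eta\!\left(\frac zT-\frac t{T\omega}\right)e^{-\mathrm i\omega z}\,d\omega.$$

Since $|t/\omega|\le T$, we have $J(z)=\hat\psi(z)$ for $|z|\le T$. Since $|t/T|\le\omega_0/2$, each $\omega$-derivative of the amplitude in $J$ is bounded uniformly in $z$, $t$ and $n$. Integration by parts gives $|J(z)|+|\hat\psi(z)|\le C_j|z|^{-j}$ for every $j$. Therefore

$$\delta_n\le\int_{|z|>T}(2+|z|)^\kappa C_j|z|^{-j}\,dz=O(T^{\kappa+1-j})$$

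for every $j>\kappa+1$. □

The lemma will be used with $t=\xi^Tx$, where $\|\xi\|_\infty\le n$ and $\|x\|_1\le n$. The neuron in (4) then has weights $(\xi/\omega,b)$ of norm $O(n^2)$, so it is feasible in (2).

**Lemma III.2.** *Let $\sigma$ be admissible and not a polynomial. Suppose that $x_i\in\mathbb Z^n$, $\|x_i\|_1\le n$ and $y_i=h(w^Tx_i)$, where $w\in\mathbb Z^n$, $0\le w^Tx_i<n^2$ and $|h|\le1$. Then some feasible network has $\|\alpha\|_1\le C_0n^3$ and $\|\hat y-y\|_\infty\le n\delta_n$. In particular, $p^*\le n^4$ for $\beta=1$.*

*Proof.* On $\{0,\dots,n^2-1\}$ write $h(z)=\sum_{k=0}^{n^2-1}h_ke^{2\pi\mathrm ikz/n^2}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_k|h_k|\le n$. Let $\xi_k\in[-\pi,\pi]^n$ be congruent to $2\pi kw/n^2$ modulo $2\pi$. The inputs are integer vectors, so $y_i=\sum_kh_ke^{\mathrm i\xi_k^Tx_i}$. By (4), the numbers

$$\tilde y_i=\sum_k\mathbb E\big[\operatorname{Re}(h_k\,g(\omega,b))\,\sigma(\xi_k^Tx_i/\omega+b)\big]$$

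satisfy $|\tilde y_i-y_i|\le n\delta_n$. The mean of a bounded random vector in $\mathbb R^N$ is a finite convex combination of its values. Thus $\tilde y$ is the output of a finite network with $\|\alpha\|_1\le C_0n^2\sum_k|h_k|\le C_0n^3$. Finally, $\sqrt N\,n\delta_n\le1$ for large $n$. □

**Lemma III.3.** *Let $\sigma$ be admissible. Let $(x,y)$ be a random element of $\{0,1\}^n\times\{\pm1\}$ with $|\mathbb E[ye^{\mathrm i\xi^Tx}]|\le1/(n^2N)$ for all $\xi\in\mathbb R^n$. With probability at least $1-2^{-n}$ over $N$ independent samples, every feasible network satisfies*

$$\sum_{i=1}^Ny_i\hat y_i\le6An\sqrt N\,\|\alpha\|_1. \tag{5}$$

*In that event $p^*\ge\sqrt N/(6An)$ for $\beta=1$.*

*Proof.* We use two classical facts [26]. Halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$, and each such subset $H$ has the form $\{x:w^Tx\ge b\}$ with integers $w_j,b$ of magnitude $2^{O(n\log n)}$.

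Choose $Q=2^{O(n\log n)}$ larger than the length of the range of $w^Tx$. Then $1_H(x)$ is the indicator of an interval of $\mathbb Z_Q$, evaluated at $w^Tx$. The $k$th Fourier coefficient of an interval has modulus at most $1/(2|k|)$ for $0<|k|\le Q/2$. Hence $1_H$ is a combination of exponentials $e^{\mathrm i\xi^Tx}$ whose coefficients have total modulus at most $2+\ln Q\le n^2$. It follows that $|\mathbb E[y1_H(x)]|\le1/N$.

By Hoeffding's inequality, $\sum_iy_i1_H(x_i)$ deviates from its mean by more than $2n\sqrt N$ with probability at most $2e^{-2n^2}$. A union bound shows that, with probability at least $1-2^{-n}$,

$$\Big|\sum_iy_i1_H(x_i)\Big|\le3n\sqrt N\qquad\text{for every halfspace }H. \tag{6}$$

Now take any feasible neuron, and let $t_1<\dots<t_r$ be the values of $x_i^Tw+b$. On the sample,

$$\sigma(x^Tw+b)=\sigma(t_1)+\sum_{j=2}^r\big(\sigma(t_j)-\sigma(t_{j-1})\big)\,1\{x^Tw+b\ge t_j\}. \tag{7}$$

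The coefficients have total modulus at most $2A$, so (6) implies (5). Finally,

$$\|\hat y-y\|_2\ge\frac{y^T(y-\hat y)}{\sqrt N}\ge\sqrt N-6An\|\alpha\|_1.$$

Since $6An\ge1$, this gives $\|\hat y-y\|_2+\|\alpha\|_1\ge\sqrt N/(6An)$. □

A residue modulo $q$ will be stored as the Hamming weight $|x|$ of a random block of bits. The next lemma shows that an arbitrary real frequency sees essentially one character of this residue.

**Lemma III.4.** *Let $q\ge2$, $\zeta=e^{2\pi\mathrm i/q}$ and $\tau=e^{-B/q^2}$, and assume $q\tau\le1/2$. Let $x$ be uniform on $\{0,1\}^B$. For every $\xi\in\mathbb R^B$ there are $k\in\mathbb Z_q$ and a complex number $c$ with $|c|\le1$ such that*

$$\left|\mathbb E\big[e^{\mathrm i\xi^Tx}\ \big|\ |x|\equiv z \bmod q\big]-c\,\zeta^{kz}\right|\le2q\tau\qquad\text{for all }z\in\mathbb Z_q.$$

*Proof.* Expanding the indicator of the congruence gives

$$F(z):=q\,\mathbb E\big[e^{\mathrm i\xi^Tx}1\{|x|\equiv z\}\big]=\sum_{k\in\mathbb Z_q}c_k\zeta^{kz},\qquad c_k=\prod_{j=1}^B\frac{1+e^{\mathrm i\xi_j}\zeta^{-k}}2.$$

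Thus $|c_k|=\prod_j|\cos(\xi_j/2-\pi k/q)|$. We use $|\cos\theta\cos\theta'|\le(1+|\cos(\theta-\theta')|)/2$, and $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$. For $k\ne k'$ these give

$$|c_kc_{k'}|\le\cos^{2B}\!\left(\frac\pi{2q}\right)\le\tau^2.$$

At most one coefficient therefore exceeds $\tau$ in modulus. If $c_k$ is the largest, then $|F(z)-c_k\zeta^{kz}|\le q\tau$.

For $\xi=0$ we have $c_0=1$, so $P(z)=\Pr(|x|\equiv z)$ satisfies $|qP(z)-1|\le q\tau$. The conditional expectation in the statement equals $F(z)/(qP(z))$ and has modulus at most one. It therefore differs from $F(z)$ by at most $q\tau$. □

**Theorem III.5.** *From a Label Cover instance of sufficiently large size $s$ one can construct a dimension $n\in[s^2,s^3]$ and a polynomial-time sampler for a pair $(x,y)\in\{0,1\}^n\times\{\pm1\}$ with the following properties.*

*(a) If the value is $1$, there are $w\in\{0,1\}^n$ and $h:\mathbb Z\to\{\pm1\}$ such that every sample satisfies $y=h(w^Tx)$ and $w^Tx=O(\log^7n)$.*

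*(b) If the value is at most $(\log s)^{-5}$, then $|\mathbb E[ye^{\mathrm i\xi^Tx}]|\le s^{-\log_2s}$ for every $\xi\in\mathbb R^n$.*

*Proof.* Set

$$m=\lceil(\log_2s)^2\rceil,\qquad q=2m+2,\qquad B=\lceil q^2\ln(16sq)\rceil,\qquad n=mBs^2.$$

Write $\pi_e(a)=\bot$ where $\pi_e$ is undefined. A *basic sample* $(x',y')$ has one block of $B$ bits for each pair of a vertex and a label, padded with zeros to $s^2$ blocks. It is drawn as follows.

1. Draw an edge $e=(u,v)$.
2. Independently and uniformly, draw a bit $\chi$, bits $\nu_a$ for $a\in\Sigma$, and residues $r_a\in\mathbb Z_q$ for $a\in\Sigma\cup\{\bot\}$.
3. For $a\in\Sigma$, form the residues
$$z_{u,a}=r_{\pi_e(a)}+(m+1)\chi+\nu_a,\qquad z_{v,a}=-r_a. \tag{8}$$
4. Fill each block $(u,a)$ and $(v,a)$ with an independent uniform string whose Hamming weight is congruent to the corresponding residue. Set all other blocks to zero, and put $y'=(-1)^\chi$.

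The vector $x$ is the concatenation of $m$ independent basic samples, and $y$ is the product of their labels. All draws can be made with fair coins up to an exponentially small statistical error, which we ignore.

*Part (a).* Let $a(\cdot)$ satisfy every edge. In each of the $m$ copies, let $w$ be one on the block of each vertex that corresponds to its label, and zero elsewhere. One copy contributes at most $2B$ to $w^Tx$. By (8), its contribution is congruent to

$$z_{u,a(u)}+z_{v,a(v)}=(m+1)\chi+\nu_{a(u)}.$$

Summing over the copies gives

$$w^Tx\equiv(m+1)\sum_{j=1}^m\chi_j+\nu\pmod{2m+2},\qquad0\le\nu\le m.$$

Hence $y=h(w^Tx)$ for $h(z)=(-1)^{\lfloor z/(m+1)\rfloor}$. Also $w^Tx\le2mB=O(\log^7n)$.

*Part (b).* The expectation factors over the $m$ copies. It is therefore enough to prove, for every frequency $\xi$, that

$$\big|\mathbb E[y'e^{\mathrm i\xi^Tx'}]\big|\le\tfrac12. \tag{9}$$

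Apply Lemma III.4 to the restriction of $\xi$ to each block. This assigns a residue $k_{v,a}$ to every vertex $v\in U\cup V$ and every label $a$. These residues depend on $\xi$ but not on the edge that is drawn.

Given $e$ and the residues (8), the $2|\Sigma|$ filled blocks are independent. The conditional mean of $e^{\mathrm i\xi^Tx'}$ is then a product of $2|\Sigma|$ factors of modulus at most one. Replacing each factor by its approximation from Lemma III.4 changes the product by at most $4|\Sigma|q\tau\le1/4$. The new product is $c_e\zeta^S$, where $c_e$ depends only on $e$, $|c_e|\le1$, and

$$S=\sum_ak_{u,a}z_{u,a}+\sum_ak_{v,a}z_{v,a}.$$

Consequently,

$$\big|\mathbb E[y'e^{\mathrm i\xi^Tx'}]\big|\le\tfrac14+\mathbb E_e|\gamma_e|,\qquad\gamma_e=\mathbb E\big[(-1)^\chi\zeta^S\ \big|\ e\big]. \tag{10}$$

Put $k_{v,\bot}=0$, and note that parity is well defined in $\mathbb Z_q$ because $q$ is even. Averaging over $\chi$ and over the $r_a$ shows that $\gamma_e=0$ unless

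$$\sum_ak_{u,a}\text{ is odd},\qquad\sum_{a:\,\pi_e(a)=a'}k_{u,a}=k_{v,a'}\quad\text{for all }a'\in\Sigma\cup\{\bot\}. \tag{11}$$

For every vertex define the list $L_v=\{a\in\Sigma:k_{v,a}\ne0\}$. Averaging over the $\nu_a$ gives

$$|\gamma_e|\le\prod_a\big|\cos(\pi k_{u,a}/q)\big|\le e^{-4|L_u|/q^2}.$$

Call $e$ *good* if (11) holds and $|L_u|\le q^2$. Every other edge has $|\gamma_e|\le e^{-4}$.

On a good edge, (11) shows that $\sum_ak_{v,a}$ is odd, so $L_v$ is not empty. It also shows that every label in $L_v$ is the image under $\pi_e$ of a label in $L_u$. Now give each vertex an independent uniform label from its list, or any label if the list is empty. Each good edge is satisfied with probability at least $1/q^2$. A random edge is therefore good with probability at most $q^2(\log s)^{-5}=O(1/\log s)$.

For large $s$ we obtain $\mathbb E_e|\gamma_e|\le1/4$, and (10) gives (9). □

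**Theorem III.6.** *Let $\sigma$ be admissible and not a polynomial, and fix an integer $\ell>2C$. Approximating $p^*$ within $n^{-C}\sqrt N$ is hard, even when $N=n^\ell$, $\beta=1$, $x_i\in\{0,1\}^n$ and $y_i\in\{\pm1\}$. In particular, approximating $p^*$ within $N^{1/2-\varepsilon}$ is hard for every $\varepsilon\in(0,1/2)$.*

*Proof.* Take an instance from Lemma II.3 with $c=5$, and draw $N=n^\ell$ samples as in Theorem III.5. If the value is $1$, Lemma III.2 gives $p^*\le n^4$.

Otherwise, since $s^{-\log_2s}\le1/(n^2N)$ for large $s$, Lemma III.3 gives $p^*\ge\sqrt N/(6An)$ with probability at least $1-2^{-n}$. By (3), the ratio $\sqrt N/(6An^5)$ of these two bounds exceeds $n^{-C}\sqrt N$. An approximation within the latter factor thus decides the instance. For the last statement take $\ell>C/\varepsilon$. □

**Remark III.7.** The choice of loss is not essential. If $y^T\hat y\le N/2$, the hinge loss is at least $N/2$ and the squared loss is at least $N/4$. Otherwise (5) forces $\|\alpha\|_1\ge\sqrt N/(12An)$. The factor $N^{1/2-\varepsilon}$ is therefore also hard for these losses, and for minimizing $\|\alpha\|_1$ subject to $y_i\hat y_i\ge1$. By Remark II.2, this raises the factor 1.006 of [8] to $N^{1/2-\varepsilon}$, at the price of a randomized reduction. In the satisfiable case, $O(\log^7n)$ ReLU neurons fit the data exactly, by linear interpolation of $h$.

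**Remark III.8.** No cryptographic secret is involved. Appending to each basic sample the indicator vector of its edge changes only $c_e$ in the proof. Anyone who knows the Label Cover instance can then read $\chi$ from $z_{u,a}+z_{v,\pi_e(a)}$, for any $a$ in the domain of $\pi_e$, and so compute $y$ from $x$. The difficulty lies in doing this with a two-layer network of moderate norm. This is why the obstacles of [17] do not apply.

For polynomial activations of higher degree we adapt the argument that Friedland and Lim [27] used for tensor nuclear norms.

**Theorem III.9.** *Let $\sigma$ be a polynomial of degree $k\ge3$ with rational coefficients. Unless P = NP, no algorithm computes $p^*$ for separated inputs to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

*Proof.* Take as inputs all nonnegative integer vectors with $\|x\|_1\le k$. Polynomial interpolation of degree at most $k$ is uniquely solvable on this grid. Let $\mathcal K\subset\mathbb R^N$ be the convex hull of the output vectors of all feasible neurons and their negatives.

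These vectors span $\mathbb R^N$, because the translates of $\sigma$ span all univariate polynomials of degree at most $k$, and the powers $(x^Tw)^j$ with $j\le k$ span all polynomials in $x$ of degree at most $k$. By interpolation in $(w,b)$, the neurons with nonnegative integer weights and $\|(w,b)\|_1\le k$ already span. Linear algebra therefore gives, in polynomial time, a rational $r>0$ such that $\mathcal K$ contains the Euclidean ball of radius $r$ about the origin. Also, $\mathcal K$ lies in the ball of radius $A\sqrt N$.

Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$, and take $\beta=r$. Every network costs at least

$$r\|\hat y-y\|_{\mathcal K}+r\|\hat y\|_{\mathcal K}\ge r\|y\|_{\mathcal K},$$

and an exact fit attains this bound. An algorithm for $p^*$ thus solves the weak membership problem for $\mathcal K$. By [28, Section 4.3], linear functions can then be maximized over $\mathcal K$ to any given accuracy in polynomial time.

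The mixed finite difference of $\sigma(x^Tw+b)$ at $x=0$ in the coordinates $j_1,\dots,j_k$ is a fixed nonzero multiple of $w_{j_1}\cdots w_{j_k}$. Hence, for any form $P$ of degree $k$, one can compute $v$ with $\sum_iv_i\sigma(x_i^Tw+b)=P(w)$. Then

$$\max_{z\in\mathcal K}v^Tz=R^k\max_{\|w\|_2=1}|P(w)|.$$

The maximum on the right is NP-hard to compute for cubic forms [29]. For $k>3$, multiply a cubic form by the $(k-3)$th power of a new variable. This changes the maximum by a known constant factor. □

## IV. Least Squares Training With Random Hidden Weights

Fix $M$ feasible neurons, and let $\Phi\in\mathbb R^{N\times M}$ have their output vectors as columns. Define

$$\alpha_{\rm ls}=(\Phi^T\Phi+M\beta^2I)^{-1}\Phi^Ty, \tag{12}$$

and let $J_{\rm ls}$ be the cost of the resulting network in (2). The next lemma compares a sum of norms with a sum of squares, as was done in [1]. The two subsections then choose the neurons for non-polynomial and for polynomial activations.

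**Lemma IV.1.** *Let $\rho\ge1$. Suppose that the output vector of every feasible neuron equals $\Phi a$ for some $a$ with $\sqrt M\|a\|_2\le\rho$. Then $p^*\le J_{\rm ls}\le\sqrt2\,\rho\,p^*$.*

*Proof.* The vector (12) minimizes $\|\Phi\alpha-y\|_2^2+M\beta^2\|\alpha\|_2^2$. Call the minimum $E^2$. Since $\|\alpha\|_1\le\sqrt M\|\alpha\|_2$, we have $J_{\rm ls}\le\sqrt2E$.

The output $\hat y$ of any feasible network with output weights $\alpha'$ equals $\Phi a$ for some $a$ with $\sqrt M\|a\|_2\le\rho\|\alpha'\|_1$. Thus $E\le\|\hat y-y\|_2+\rho\beta\|\alpha'\|_1$. Taking the infimum gives $E\le\rho p^*$. □

### A. Non-Polynomial Activations

Let $r=\lceil\log_2(2N)\rceil$. Draw $\xi\in\mathbb R^n$ with independent coordinates, each the sum of $r$ independent uniform variables on $[-2,2]$. Then $\|\xi\|_\infty\le2r\le n$. Independently draw $(\omega,b)$ as in Lemma III.1, and use the neuron with weights $(\xi/\omega,b)$. This distribution does not depend on the values of the inputs or labels.

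**Theorem IV.2.** *Let $\sigma$ be admissible and not a polynomial, and let the inputs be separated. Put $\lambda=(2C_0n^2)^{-2}$, and draw $M=\lceil40N^2A^4/\lambda^2\rceil$ independent neurons as above. With probability at least $9/10$, simultaneously for all $y$ and all $\beta>0$,*

$$J_{\rm ls}\le4C_0An^2\sqrt N\,p^*\le n^C\sqrt N\,p^*.$$

*Proof.* Repeated inputs do not affect the hypothesis of Lemma IV.1, so assume that the inputs are distinct. If $\|d\|_\infty\ge1$, then

$$\big|\mathbb E\,e^{\mathrm i\xi^Td}\big|=\prod_j\left|\frac{\sin2d_j}{2d_j}\right|^r\le2^{-r}\le\frac1{2N}.$$

By diagonal dominance, $\mathbb E|\sum_iv_ie^{\mathrm i\xi^Tx_i}|^2\ge\|v\|_2^2/2$ for all $v\in\mathbb R^N$.

Let $\phi\in\mathbb R^N$ be the output vector of one random neuron, and let $K=\mathbb E[\phi\phi^T]$. For each fixed $\xi$, (4) and the Cauchy–Schwarz inequality give

$$\Big|\sum_iv_ie^{\mathrm i\xi^Tx_i}\Big|\le C_0n^2\big(\mathbb E_{\omega,b}(v^T\phi)^2\big)^{1/2}+\delta_n\sqrt N\,\|v\|_2.$$

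Take the $L^2$ norm in $\xi$, and use $\delta_n\sqrt N\le1/5$. The result is $\|v\|_2/2\le C_0n^2(v^TKv)^{1/2}$, that is, $K\succeq\lambda I$.

The entries of $\phi$ are bounded by $A$, so

$$\mathbb E\big\|M^{-1}\Phi\Phi^T-K\big\|_F^2\le\frac{N^2A^4}M\le\frac{\lambda^2}{40}.$$

By Markov's inequality, $M^{-1}\Phi\Phi^T\succeq(\lambda/2)I$ with probability at least $9/10$. In that event every $z\in\mathbb R^N$ equals $\Phi a$ with $a=\Phi^T(\Phi\Phi^T)^{-1}z$, and $M\|a\|_2^2\le2\|z\|_2^2/\lambda$. The output of a feasible neuron has $\|z\|_2^2\le NA^2$. Lemma IV.1 therefore applies with $\rho=A\sqrt{2N/\lambda}$. □

### B. Polynomial Activations

For a polynomial activation, a standard reproducing kernel argument removes the dependence on $N$. Draw $\theta$ uniformly from the sphere of radius $R$ in $\mathbb R^{n+2}$, and use its first $n+1$ coordinates as $(w,b)$.

**Theorem IV.3.** *Let $\sigma$ be a polynomial of degree $k$, and put $D=\binom{n+k+2}{k}$. Draw $M=40D^2$ independent neurons as above. With probability at least $9/10$, the bound $J_{\rm ls}\le2\sqrt D\,p^*$ holds for all data sets of any size and all $\beta>0$.*

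*Proof.* Let $\varphi(\theta)$ list an orthonormal basis of the polynomials of degree at most $k$ on the sphere, with respect to the uniform probability measure. This space is rotation invariant. Hence $\|\varphi(\theta)\|_2^2$ is constant and equals the dimension of the space, which is at most $D$. It follows that

$$\mathbb E\Big\|\frac1M\sum_j\varphi(\theta_j)\varphi(\theta_j)^T-I\Big\|_F^2\le\frac{D^2}M=\frac1{40}.$$

With probability at least $9/10$ the empirical matrix is at least $I/2$. Every $\varphi(\theta)$ then equals $\sum_ja_j\varphi(\theta_j)$ with $M\|a\|_2^2\le2D$. For each $x$, the value $\sigma(x^Tw+b)$ is a linear function of $\varphi(\theta)$, so the same coefficients reproduce the neuron. Apply Lemma IV.1 with $\rho=\sqrt{2D}$. □

Both methods use polynomially many arithmetic operations and evaluations of $\sigma$. Together with Lemma II.1 and Theorems III.6 and III.9, they give the classification.

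**Theorem IV.4.** *Let $\sigma$ be admissible and not affine. Consider problem (2) with separated inputs and $N\le n^\ell$, for any sufficiently large fixed $\ell$.*

1. *If $\sigma$ is quadratic, the problem is a semidefinite program of polynomial size.*
2. *If $\sigma$ is a polynomial of degree $k\ge3$, the least squares solution (12) is within $O(n^{k/2})$ of optimal, independently of $N$. For rational coefficients, exact training is NP-hard.*
3. *If $\sigma$ is not a polynomial, the least squares solution (12) is within $n^{C}\sqrt N$ of optimal. Unless NP = RP, no randomized polynomial-time algorithm achieves the factor $n^{-C}\sqrt N$ for $N=n^\ell$.* □

**Remark IV.5.** A continuous activation gives a universal approximator exactly when it is not a polynomial [30]. Thus, for every continuous admissible activation that is universal, no efficient method of optimizing the hidden weights has a better worst-case exponent of $N$ than drawing them at random, unless NP = RP.

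## V. Application to System Identification

In system identification the regressors are overlapping windows of one signal, and they cannot be chosen independently. This section shows that the limit of Theorem III.6 persists.

Consider a record $(u_t,z_t)$, $t=1,\dots,L$, with scalar input $u_t\in\{0,1\}$, scalar output $z_t\in\{0,\pm1\}$ and zero initial conditions. The autoregressive model

$$z_t=f(u_{t-d+1},\dots,u_t,\ z_{t-d+1},\dots,z_{t-1}) \tag{13}$$

is fitted by solving (2) with $\beta=1$. The regressors have dimension $n'=2d-1$ and are separated. For $L$ polynomial in $d$, Theorem IV.2 therefore gives the factor $(n')^C\sqrt L$.

A *Wiener system* of order $d$ is a finite impulse response filter of length $d$ followed by a static nonlinearity.

**Theorem V.1.** *Let $\sigma$ be admissible and not a polynomial, and let $\varepsilon\in(0,1/2)$. It is hard to distinguish between the following two cases:*

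*(a) the record is generated without noise by a Wiener system of order $d$, and $p^*\le(n')^4$;*

*(b) $p^*>(n')^4L^{1/2-\varepsilon}$.*

*Proof.* Take the samples $(x_i,y_i)$, $i\le N=n^\ell$, from the proof of Theorem III.6. Put $d=2n+3$ and $L=Nd$. Let the input be the concatenation of the frames

$$(\underbrace{1,\dots,1}_{n+1},\ 0,\ x_i^T,\ 0),\qquad i=1,\dots,N.$$

Set $z_{id}=y_i$, and $z_t=0$ at all other times. A run of $n+1$ ones occurs only at the start of a frame. Hence the window $(u_{t-d+1},\dots,u_t)$ begins with such a run exactly when $d$ divides $t$.

Suppose that the Label Cover instance is satisfiable, so that $y_i=h(w^Tx_i)$ with $w\in\{0,1\}^n$. Apply to the window the filter with coefficients

$$(\underbrace{n+1,\dots,n+1}_{n+1},\ 0,\ w^T,\ 0).$$

Its output is $(n+1)^2+w^Tx_i$ at time $id$, and at most $n(n+1)+n<(n+1)^2$ at every other time. Follow it by the nonlinearity that sends $v$ to $0$ if $v<(n+1)^2$, and to $h(v-(n+1)^2)$ otherwise. This Wiener system generates the record. The filter output lies in $[0,(n')^2)$, so Lemma III.2 in dimension $n'$ gives $p^*\le(n')^4$.

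Suppose instead that the value is at most $(\log s)^{-5}$. Discarding all times other than the multiples of $d$ can only lower the cost. At time $id$ the past outputs in (13) are zero, so the regressor consists of $x_i$ and fixed entries. Each neuron is then $\sigma$ applied to an affine function of $x_i$. With high probability, (6) and (7) give $p^*\ge\sqrt N/(6A'n)$, where $A'$ is the constant $A$ for dimension $n'$. This exceeds $(n')^4L^{1/2-\varepsilon}$ once $\ell$ is large enough in terms of $\kappa$ and $\varepsilon$. □

## VI. Conclusions

For every admissible non-polynomial activation, the best approximation factor for regularized two-layer training on separated data is $\sqrt N$, up to a fixed polynomial in the dimension, unless NP = RP. The lower bound holds for binary data and for single records of Wiener systems. The upper bound is attained by one regularized least squares solve with random hidden weights. Polynomial activations avoid the dependence on $N$, and degree two is the limit for exact training. The replacement of the ReLU by a quadratic in [1], [5] is therefore essential for an efficient guarantee of global optimality on all data.

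The results concern the worst case, and several questions remain open. The reduction is randomized, and the sharp power of $n$ is not determined. The least squares guarantee for non-polynomial activations needs separated inputs. For polynomials of degree at least three, we have not shown that a constant approximation factor is NP-hard.
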